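\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\cN{{\cal N}}
\def\cA{{\cal A}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}
\title{On the cost of permanent control and of eradication by the Sterile Insect Technique: finite populations with residual fertility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study individual-based versions of the model of Aronna and Dumont for the Sterile Insect Technique (SIT). The carrying capacity $K$ is large, and the residual fertility satisfies $0<\epsilon<1/\cN$, where $\cN$ is the basic offspring number. The wild population is measured exactly at intervals $\tau$, or never, and we optimize over all release strategies.

For a reduced model with a fixed sex ratio we solve two problems with sharp constants. Under random reintroductions, the least long term release rate that keeps the mean population low without measurements is proportional to $(\ln K)/D$, where $D$ is the Kullback--Leibler divergence between $\epsilon$ and $1/\cN$. We also obtain this rate for every large $\tau$. Without reintroductions or measurements, we find the smallest probability that eradication fails, on the logarithmic scale, for a budget of order $K$. It is attained by repeated campaigns.

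For the two-sex model with any number of immature stages and no reintroductions, and for a budget $Q$ of at least a constant times $K$, minus the logarithm of the best failure probability has order $Q/\min(e^{g\tau},\sqrt K)$, where $g$ is the growth rate of the pest. This is proved over a wide range of deadlines, for $\tau$ outside a window around $(\ln K)/(2g)$. We evaluate the reduced model's constants for \textit{Aedes albopictus} and \textit{Bactrocera dorsalis}.
\end{abstract}

\section{Introduction}

The Sterile Insect Technique (SIT) suppresses a pest or a vector by flooding it with irradiated males, whose mates lay eggs that do not hatch. A program has to decide how many males to rear, how sterile they must be, how often to measure the wild population, and when to reduce or stop the releases.

Aronna and Dumont \cite{AD} addressed these questions in a sex-structured model where a fraction $\epsilon$ of the released males remains fertile. They identified the threshold $\epsilon\cN=1$ and, building on \cite{Bliman}, designed feedback laws that need only sparse measurements. For the long term they adopted the strategy of \cite{ADY}: one massive campaign, then small releases that hold the population under an artificial Allee threshold. Later work has treated optimal releases \cite{ADPV,GS}, robust feedback \cite{Bliman2}, and residual fertility in other settings \cite{Courtois,DD}.

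These works use differential equations, and in the equations of \cite{AD} several of the questions above have no useful answer. The small releases may be as small as one likes. The last insect never dies. If the parameters and the initial state are known, measurements are worth nothing, because any feedback can be replayed as a fixed schedule. The difficulty is that the decisive events involve few insects, a range where deterministic models are inadequate, as noted in \cite{ADY}.

We therefore keep the rates of \cite{AD} and let wild insects be born and die at random. The sterile males remain deterministic, measurements are exact, $0<\epsilon<1/\cN$ is fixed, and the carrying capacity $K$ tends to infinity. Let $g$ be the growth rate of the untreated population at low density, and set
\begin{equation}\label{D}
D=\epsilon\ln(\epsilon\cN)+(1-\epsilon)\ln\frac{1-\epsilon}{1-1/\cN},\qquad \lambda=1-\epsilon\cN .
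\end{equation}
Thus $D$ is the Kullback--Leibler divergence between the Bernoulli laws of parameters $\epsilon$ and $1/\cN$. In the units of Section 2, we prove three results.

\begin{itemize}
\item \emph{Permanent control} (Theorem \ref{thm1}; fixed sex ratio, reintroductions at a fixed rate, $\tau\to\infty$). To keep the mean population below a fraction $\chi$ of its wild level, the least mean standing number of sterile males is asymptotic to
\[
\frac{1-\chi}{D}\cdot\frac1\tau\int_0^\tau\min(gs,\ln K)\,ds .
\]
\item \emph{Open-loop eradication} (Theorem \ref{thm2}; fixed sex ratio, no reintroductions). Let $vK$ be the least deterministic cost of elimination. With a budget $qK$, the smallest failure probability $p$ satisfies
\[
-\frac{\ln p}{\sqrt K}\longrightarrow\max_{m\in\mathbb N}\sqrt{2\lambda D\,m\,(q-mv)_+},
\]
where $m$ is the number of massive campaigns.
\item \emph{Closed-loop eradication} (Theorem \ref{thm3}; two sexes, any number of immature stages, no reintroductions). With a budget $Q\ge CK$ that may never be exceeded, $-\ln p$ has order $Q/\min(e^{g\tau},\sqrt K)$, provided that $\tau/\tau^*$ stays away from $1$, where $\tau^*=(\ln K)/(2g)$.
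\end{itemize}
The last two results concern any deadline between the size of the budget and $\exp(K^{1/5})$. In all three, the optimum is taken over all strategies, continuous or impulsive.

Stochastic SIT models go back at least to Costello and Taylor \cite{CT}, and given release policies have been compared by simulation in \cite{Pagendam}. For a constant release, $D$ comes from the classical formula for the barrier of a birth and death chain with an Allee effect (see \cite{Mendez}). The control of rare events is studied for other systems in \cite{KD}, and the trade-off between surveillance and eradication in \cite{EN}. We know of no earlier optimality result of the above kind for SIT. The main new ingredients are a convexity argument showing that fluctuating releases protect no better than their average (Proposition \ref{escape}), and a lower bound on survival that holds against adaptive strategies (Section \ref{lower}).

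Section 2 sets up the models. Section 3 treats small releases and proves the two sharp results. Section 4 deals with sparse measurements in the two-sex model. Section 5 gives numerical values, and Section 6 discusses consequences and limitations.

\section{The stochastic SIT model with residual fertility}

The state $X=(J_1,\dots,J_d,M,F)$ counts the insects in $d\ge0$ immature stages, the wild males and the females. Its total is $|X|$. An immature insect dies at a constant rate and passes to the next stage at a constant positive rate, both depending on the stage. On leaving the last stage, or at birth if $d=0$, it becomes a male with probability $r\in(0,1)$, and a female otherwise. Adults die at rates $\mu_M,\mu_F>0$. Each female lays eggs at rate $\rho$, and an egg is viable with probability
\begin{equation}\label{model}
u=\frac{M+\epsilon a}{M+a}\,e^{-(M+F)/K},\qquad a=\gamma M_S .
\end{equation}
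Here $M_S$ is the number of sterile males and $\gamma$ is their competitiveness. The fraction is read as $\epsilon$ if $M=a=0$. The total birth rate is at most $\rho K$. For $d=0$ and $K=1/\beta$, the drift of $X$ is the vector field of \cite{AD}.

When $u\equiv1$, a female has $\cN$ adult daughters on average and the population has Malthusian rate $g$. Unless stated otherwise,
\[
\cN>1,\qquad 0<\epsilon<1/\cN .
\]

The sterile males obey $dM_S=\Lambda(dt)-\mu_SM_S\,dt$, with $\mu_S>0$ and $M_S(0^-)=0$, where the release $\Lambda$ is any locally finite nonnegative measure. So $a$ is \emph{admissible} when $e^{\mu_St}a(t)$ is nondecreasing, and then
\begin{equation}\label{adm}
a(t)\le e^{\mu_S}\int_t^{t+1}a .
\end{equation}
We call $\int_0^\infty a$ the \emph{effort}. It equals $\gamma/\mu_S$ times the number of males released. A profile with $a'\ge-\mu_Sa$ on $[0,T]$ can be produced with effort $\int_0^Ta+a(T)/\mu_S$.

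A \emph{strategy} with measurement period $\tau\in\{1,2,\dots,\infty\}$ observes $X$ at the times $j\tau$, and fixes the releases on $[j\tau,(j+1)\tau)$ as a function of the observations made so far. Open-loop control is the case $\tau=\infty$.

We write $\cA$ for the generator. Positive constants $c,C$ may depend on the model and on fixed auxiliary parameters, but never on $K$, $\tau$ or the releases.

\subsection{The reduced model}

If $d=0$ and $\mu_M=\mu_F$, the equations of \cite{AD} have an invariant attracting line $M=\kappa F$. The \emph{reduced model} imposes this sex ratio and follows the number $n$ of females. We take $1/\mu_F$ as the time unit, and rescale $a=\gamma M_S/\kappa$ and $K=1/(\beta(1+\kappa))$. Then $n$ decreases by one at rate $n$, and increases by one at rate
\begin{equation}\label{red}
\iota+b(n,a)e^{-n/K},\qquad b(n,a)=nR(n/a),\qquad R(y)=\cN\,\frac{y+\epsilon}{y+1}.
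\end{equation}
The constant $\iota\ge0$ is the rate of reintroductions, and $g=\cN-1$. The function $R$ increases from $\epsilon\cN$ to $\cN$, and equals $1$ at $y^*=\lambda/(\cN-1)$. Integration gives
\[
D=-\int_0^{y^*}\ln R(y)\,dy .
\]
With $x=n/K$ and $\alpha=a/K$, the deterministic limit is
\begin{equation}\label{ode}
x'=b(x,\alpha)e^{-x}-x ,
\end{equation}
whose wild equilibrium is $x^*=\ln\cN$.

Birth and death chains can be coupled monotonically in their initial values and birth rates. In particular, additional sterile males can only help. We also use three standard facts \cite{AN,DN}.
\begin{itemize}
\item[(F1)] If $n(0)\le CK$, then on a bounded time interval $n/K$ stays within any fixed distance of the solution of \eqref{ode}, except with probability $Ce^{-cK}$. This is uniform in $a$, as is the Lipschitz constant of \eqref{ode}.
\item[(F2)] Suppose that the ratio of the birth rate to the death rate is at least $1+c$ on a strip $[x_1K,x_2K]$. By the gambler's ruin estimate, the probability of crossing it downwards before time $e^{\sqrt K}$ is at most $Ce^{-cK}$. The symmetric statement holds for upward crossings.
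\item[(F3)] Consider the linear chain with individual birth rate $\eta$ and death rate $1$. If $0<\eta<1$ and it starts from $1$, it is alive at time $t$ with probability at least $(1-\eta)e^{-(1-\eta)t}$. It is at least $z\ge1$ at a given time in $[\frac12,1]$ with probability at least $e^{-Cz}$, and it ever reaches $z$ with probability at most $\eta^{z-1}$. If $\eta>1$ and it starts from $z\to\infty$, it stays above $\frac z2e^{(\eta-1)t}$ for all $t$ with probability tending to $1$.
\end{itemize}

\subsection{Massive releases}

In model \eqref{model}, fix $u_1\in(\epsilon,1/\cN)$. The branching process with $u\equiv u_1$ is subcritical. Let $Y$ be the expected total remaining lifetime, in that process, of the present insects and all their descendants. Multiply it by a large constant so that $|X|\le Y\le C|X|$. Then $Y$ is linear in $X$, and
\begin{equation}\label{AY}
\cA Y\le-|X|\quad\text{if }u\le u_1,\qquad\qquad \cA Y\le-|X|+CF\quad\text{always}.
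\end{equation}
The jumps are bounded and have total rate at most $C|X|$, and $u\le\epsilon+M/a$. Hence there are $A_0\ge1$, $\theta>0$ and $\nu\in(0,\mu_S]$ such that
\begin{equation}\label{sub}
\cA e^{\vartheta Y}\le-2\nu\vartheta Ye^{\vartheta Y}\qquad\text{whenever }a\ge A_0Y\text{ and }0\le\vartheta\le\theta .
\end{equation}
In the reduced model with $\iota=0$ we have $\cA e^{\vartheta n}\le-n(e^\vartheta-1)(e^{-\vartheta}-R(n/a))e^{\vartheta n}$. So \eqref{sub} holds with $Y=n$ and any $\theta<-\ln(\epsilon\cN)$. Reintroductions add at most $Ce^{\vartheta Y}$ to its right side.

A \emph{campaign $(Z,L)$ of duration $T$} maintains $a(t)\ge A_0(2Ze^{-\nu t}+L)$ on $[0,T]$. It needs an effort of at most $C(Z+L+LT)$. Suppose that $Y(0)\le Z$, and let $\sigma$ be the first time at which $Y>2Ze^{-\nu t}+L$.

Before $\sigma$, the function $f=\exp(\theta(Y-Ze^{-\nu t}))$ satisfies
\[
(\partial_t+\cA)f\le(C-\nu\ln f)f\le C,
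\]
so $\E f(T\wedge\sigma)\le1+CT$. At time $\sigma$ we have $\ln f\ge\theta(Y+L)/2$. Moreover, without reintroductions, \eqref{sub} makes $\exp(\vartheta e^{-2\nu(T-t)}Y)-1$ a nonnegative supermartingale up to $\sigma$. This gives our first result.

\begin{prop}\label{massive}
In either model, a campaign $(Z,L)$ started from $Y(0)\le Z$ satisfies
\begin{align}
\E[e^{\theta Y(\sigma)/2};\sigma\le T]&\le(1+CT)e^{-\theta L/2},\label{m1}\\
\E[e^{\theta Y(T)};\sigma>T]&\le(1+CT)\exp(\theta Ze^{-\nu T}).\label{m2}
\end{align}
Without reintroductions, and for $0\le\vartheta\le\theta$, it also satisfies
\begin{equation}\label{m3}
\E[e^{\vartheta Y(T)}-1;\sigma>T]\le\exp(\vartheta Ze^{-2\nu T})-1 .
\end{equation}
\end{prop}

\section{Small releases in the reduced model}

This section concerns model \eqref{red}. The small parameter $\xi>0$ will be sent to $0$ after $K\to\infty$.

\subsection{The protection given by a small release}

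Put $W(y)=-(1-\xi)\int_0^y\ln R$. This function is concave, and we use $\theta=W'(0)$ in Proposition \ref{massive}. Choose $y_1<y^*$ with $W(y_1)=D_\xi:=(1-2\xi)D$.

Let $a$ be Lipschitz and nonincreasing on $[0,T]$, with $a(T)$ large, and suppose that the actual level of sterile males is at least $a$. Let $\sigma_1$ be the first time at which $n\ge y_1a$, and set
\[
G(t,n)=\exp\big(a(t)W(n/a(t))\big)\le e^{\theta n}.
\]
By concavity, $\partial_tG\le0$ and $G(t,n\pm1)\le G(t,n)e^{\pm W'}$, with $W'=W'(n/a)$. Since $e^{-W'}=R^{1-\xi}$, we get, before $\sigma_1$,
\begin{equation}\label{G}
(\partial_t+\cA)G\le\big[C\iota-n(e^{W'}-1)(R^{1-\xi}-R)\big]G\le(C\iota-cn)G\le C .
\end{equation}
At time $\sigma_1>0$ we have $G\ge e^{D_\xi a}$. If $\sigma_1=0$, then $e^{\theta n(0)}\ge e^{D_\xi a(0)}$.

Suppose now that $\iota=0$. Set $\psi=n+\varsigma G$ for $n\ge1$, with $\varsigma>0$ small, and $\psi=0$ for $n=0$. For $1\le n<y_1a$,
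\[
(\partial_t+\cA)\psi\le-(1-R(n/a))n-c\varsigma nG\le-(1-\xi)\lambda\psi .
\]
To check the last inequality, take first $n\le\sqrt a$. Then $1-R\ge(1-\xi/2)\lambda$, and it suffices that $\varsigma(\lambda-cn)G\le\xi\lambda/2$. This holds for small $\varsigma$, because $G$ is bounded when $n\le\lambda/c$. For $n>\sqrt a$ we have $G\ge e^{nW(y_1)/y_1}$, so the term $c\varsigma nG$ alone exceeds $\lambda\psi$.

We apply this to the \emph{ramp of height $\ell$},
\[
a(t)=K^{1/4}+\frac{\ell-\lambda t}{D},\qquad 0\le t\le T=\ell/\lambda ,
\]
which is admissible for large $K$. The supermartingale $e^{(1-\xi)\lambda t}\psi$, stopped at $T\wedge\sigma_1$, ends above $ce^{-2\xi\ell+\ell}$ if $0<\sigma_1\le T$, or if $\sigma_1>T$ and $n(T)>0$. Optional stopping, here and in \eqref{G}, yields the following.

\begin{prop}\label{protect}
For $a$ as above,
\begin{equation}\label{p1}
\E[e^{D_\xi a(\sigma_1)};\sigma_1\le T]\le e^{\theta n(0)}+CT .
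\end{equation}
If $\iota=0$, the population survives a ramp of height $\ell$ with probability at most $Ce^{\theta n(0)}e^{-(1-2\xi)\ell}$.
\end{prop}

\subsection{No schedule protects better than its average}

We now bound from below the probability of an outbreak under an arbitrary admissible schedule $a$. Let $\ell\to\infty$ with $\ell\le\sqrt K$, put $\nu_1=g/8$, and assume that $\int_0^\infty e^{-\nu_1s}a(s)\,ds=O(\ell)$. Fix a small $\xi'>0$. By monotonicity we may replace $a$ with $a+\xi'\ell$, so we assume $a\ge\xi'\ell$.

Suppose that $n(0)\ge1$ or $\iota>0$. By (F3) with $\eta=\epsilon\cN/2$, there is $C_1$, depending only on the model, such that
\begin{equation}\label{first}
\P(n(1)\ge z)\ge e^{-C_1z}\qquad\text{for }1\le z=O(\sqrt K).
\end{equation}
After time $1$ we discard the reintroductions.

\paragraph{A reference path.}
Choose $\zeta<x^*/4$ and $y_3$ such that $R(y_3)e^{-\zeta}\ge1+(1-\xi)g$. By \eqref{adm} there is $C_2\ge1$ such that, for any $T_1$ and all $s\ge0$,
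\begin{equation}\label{hat}
a(T_1+s)\le C_2\,\hat a\,e^{\nu_1s},\qquad\text{where }\hat a=\int_0^\infty\nu_1e^{-\nu_1s}a(T_1+s)\,ds .
\end{equation}
Put $y_2=4C_2y_3$. For a small $y_0>0$ and for $h_0<1$ close to $1$, solve
\[
y'=\frac{b(y,1)}{h}-hy,\qquad h=\min(R(y),h_0),\qquad y(1)=y_0,
\]
up to the time $T_1$ at which $y=y_2$. From now on, $h(t)$ denotes this fixed nondecreasing function of time. With $\Gamma(h)=h-1-\ln h$, define
\[
J[m]=\Gamma(h(1))\,m(1)+\int_1^{T_1}\big(\Gamma(h)m'+(1-h)^2m\big)\,dt .
\]
Since $\Gamma(h(t))$ is nonnegative and nonincreasing, integration by parts shows that $J$ is a \emph{positive} linear functional of $m$.

For $m=y$, the integrand equals $-y'\ln R(y)$ as long as $R(y)\le h_0$. Afterwards $y'\ge(1-h_0)y$, so it is at most $(\Gamma(h_0)+1-h_0)y'$. We can therefore fix $y_0$ and $h_0$ such that
\begin{equation}\label{Jy}
C_1y_0+J[y]<D+\xi' .
\end{equation}

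\paragraph{Convexity.}
Let $z$ solve $z'=b(z,a)/h-hz$ backwards from $z(T_1)=y_2\hat a$. It has order $\ell$ on $[1,T_1]$. The function
\[
b(n,a)=\cN\Big(\epsilon n+(1-\epsilon)\frac{n^2}{n+a}\Big)
\]
is jointly convex and homogeneous of degree one. Hence
\[
b(z,a)\ge\partial_nb(y,1)\,z+\partial_ab(y,1)\,a,\qquad\text{with }\partial_ab<0.
\]
Let $\bar z$ solve the equation for $z$ with $b$ replaced by this linear minorant, and with the same final value. Backward comparison gives $z\le\bar z$. Moreover $\bar z(t)$ is a positive linear functional of $a$, equal to $y(t)$ when $a\equiv1$. Thus
\[
C_1z(1)+J[z]\le C_1\bar z(1)+J[\bar z]=\int_0^\infty\tilde w\,a ,
\]
where $\tilde w$ does not depend on $a$ and $0\le\tilde w(s)\le Ce^{-\nu_1s}$. By \eqref{Jy}, $\int\tilde w<D+\xi'$. Define a probability density $w$ by $(D+\xi')w(s)=\tilde w(s)+ce^{-\nu_1s}$.

\paragraph{Change of measure.}
Start from $n(1)=\lceil z(1)\rceil$. Let $\tilde\P$ be the law under which, on $[1,T_1]$, the birth rate is divided by $h$ and the death rate is multiplied by $h$. We have $\tilde\E n^2=O(\ell^2)$, and $b$ is uniformly Lipschitz in $n$. Gronwall's lemma then gives
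\[
\sup_t\tilde\E|n(t)-z(t)|=O(\sqrt\ell+\ell^2/K)=o(\ell).
\]
Put $m=\tilde\E n$. The $\tilde\P$-mean of the original birth rate is $h(m'+hm)$. The relative entropy of $\tilde\P$ with respect to $\P$ is therefore
\[
{\cal H}=\int_1^{T_1}\big[(m'+hm)\Gamma(h)+m(h\ln h-h+1)\big]dt=\int_1^{T_1}\big[\Gamma(h)m'+(1-h)^2m\big]dt .
\]
Hence ${\cal H}\le J[m]=J[z]+o(\ell)$. The event $E=\{n(T_1)\ge y_2\hat a/2\}$ has $\tilde\P(E)\to1$. The entropy inequality gives
\[
\ln\P(E)\ge-\frac{{\cal H}+\ln2}{\tilde\P(E)}\ge-J[z]-o(\ell).
\]

On $E$, compare $n(T_1+s)$ with the linear chain of birth rate $1+(1-\xi)g$. By (F3) and \eqref{hat}, with probability tending to $1$ this chain stays above
\[
\tfrac14y_2\hat a\,e^{(1-\xi)gs}\ge y_3\,a(T_1+s).
\]
By the choice of $y_3$ and $\zeta$, it then remains below $n$ until $n$ reaches $\zeta K$. Together with \eqref{first}, the whole scenario has probability at least $\exp(-(D+\xi')\int wa-o(\ell))$. Since $\hat a\to\infty$ and $\xi'$ is arbitrary, we have proved the next statement.

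\begin{prop}\label{escape}
Given a small $\xi>0$ and $B>0$, there are $T_1$, $\zeta\in(0,x^*/4)$ and a probability density $w$, with $c\le e^{gs/8}w(s)\le C$ on $[0,\infty)$, that have the following property. Let $\ell\le\sqrt K$ be large, let $a$ be an admissible schedule with
\[
\bar a(t):=\int_0^\infty w(s)a(t+s)\,ds\le B\ell,
\]
and let $n(t)\ge1$ or $\iota>0$. Then, with probability at least $e^{-D\bar a(t)-\xi\ell}$, we have $n(t+s)\ge e^{(1-\xi)gs}$ from $s=T_1$ until $n$ reaches $\zeta K$.
\end{prop}

\subsection{Long term control strategy}

Fix $\iota>0$ and $\chi\in(0,1)$. A strategy is \emph{acceptable} if
\[
\limsup_{T\to\infty}\frac1T\int_0^T\E n(t)\,dt\le\chi Kx^* .
\]
Let $a^*(K,\tau)$ be the infimum of the mean effort $\limsup_TT^{-1}\int_0^T\E a$ over acceptable strategies. We let $\tau\to\infty$ with $K$, at any speed, and we allow $\tau=\infty$.

Write $s(t)$ for the time from $t$ to the next measurement, and put
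\[
\phi(t)=\min(gs(t),\ln K),\qquad\ell=\min(g\tau,\ln K),\qquad\Theta=\frac1\tau\int_0^\tau\min(gs,\ln K)\,ds,
\]
with $\Theta=\ln K$ if $\tau=\infty$. Then $\ell/2\le\Theta\le\ell$.

Two bounds hold under every strategy. First, $n$ is dominated by the untreated chain, whose stationary weights are proportional to $\prod_{j<n}(\iota+\cN je^{-j/K})/(j+1)$. Under this law $n/K\to x^*$ in $L^2$. Second, $(\E n)'\le\min(g\E n+\iota,\,CK-\E n)$, so that
\begin{equation}\label{free}
\E[n(t')\mid{\cal F}_t]\le C(1+n(t))e^{\phi(t)}\qquad\text{for }t\le t'\le t+s(t).
\end{equation}

\paragraph{A strategy for $\tau\ge\ln^2K$.}
Here $\Theta\sim\ln K$, and we ignore the measurements. Use cycles of length $K$. Each starts with a campaign $(K(x^*+1),\ln K)$ of duration $\nu^{-1}\ln K$, whose effort is $O(K)$. Next, hold $a=(1+\xi)(\ln K)/D_\xi$ for a time $(1-\chi+\xi)K$. Then release nothing until the cycle ends.

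By \eqref{m1}, \eqref{m2} and \eqref{p1}, in the long run the population stays below $y_1a$ throughout the second phase with probability $1-o(1)$. By the $L^2$ bound, its mean in that phase is $o(K)$. At other times its mean is at most $(1+o(1))Kx^*$. So the strategy is acceptable, and its mean effort is $(1-\chi+O(\xi))\Theta/D$.

\paragraph{A strategy for $\tau<\ln^2K$.}
Now $\tau\le\ell^2$. In a \emph{treated} period, which we take to be $[0,\tau]$, we maintain the sawtooth
\begin{equation}\label{saw}
a(t)=\frac{\phi(t)+\xi\ell}{D_\xi}.
\end{equation}
If the measurement gave $n(0)=Z$, we add a campaign $(Z,4\ell/\theta)$ of duration $T=\min(\tau,\nu^{-1}\ln(1+Z))$.

By \eqref{m1} and \eqref{free}, the event $\sigma\le T$ contributes at most $C\tau e^{-2\ell}e^\ell=o(1)$ to the mean of $n$ at later times in the period. If $\sigma>T$ and $T<\tau$, we apply \eqref{p1} from time $T$. With \eqref{m2} it gives
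\[
\E[e^{\phi(\sigma_1)+\xi\ell};\ \sigma>T,\ \sigma_1\le\tau]\le C\tau .
\]
Since $n(\sigma_1)\le C\ell$, this event contributes at most $C\ell\tau e^{-\xi\ell}=o(1)$, again by \eqref{free}. Hence
\[
\E n(t)\le2Ze^{-\nu t}+C\ell\qquad(0\le t\le\tau).
\]

Use cycles of $K$ periods, and treat the first $\lceil(1-\chi+\xi)K\rceil$ of them. In the long run, the $j$th treated period has $\E Z\le C2^{-j}K+C\ell$. So the strategy is acceptable. By Jensen's inequality, the added campaigns cost on average $O(\ell\ln\ell)=o(\tau\ell)$ per period. The mean effort is again $(1-\chi+O(\xi))\Theta/D$.

\paragraph{Lower bound.}
Take any acceptable strategy with mean effort $A\le C\ell$. Write $\langle\cdot\rangle$ for the expected time average over $[0,T]$. We let $T\to\infty$ before $K$, and omit the boundary terms, which vanish in this limit.

Let $\Upsilon$ be smooth, with $0\le\Upsilon'\le1$, $\Upsilon'=1$ on $[0,x^*-\xi]$, and $\Upsilon'=0$ beyond $x^*$. Since $b(n,a)\ge\cN(n-a)$, Taylor's formula gives
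\[
\cA\big[K\Upsilon(n/K)\big]\ge c\,\underline n-\cN a-C,\qquad\text{where }\underline n=n\,\one_{n\le(x^*-\xi)K}.
\]
As $\Upsilon$ is bounded, it follows that
\begin{equation}\label{occ}
\langle\underline n\rangle\le C\ell .
\end{equation}

Apply Proposition \ref{escape} with $B=1/D$, and call a time \emph{low} if $n\le\zeta K$. By \eqref{occ} and acceptability,
\[
\langle\one_{\rm low}\rangle\ge1-\chi-O(\xi)-o(1).
\]
Compute $\bar a(t)$ as if releases stopped at the next measurement. This number is known at time $t$, and $\langle\bar a\rangle\le A$. Call $t$ \emph{weak} if $D\bar a(t)\le\phi(t)-3\xi\ell$.

Suppose that $t$ is weak and low. With conditional probability at least $e^{-\phi(t)+2\xi\ell}$, the population reaches $e^{(1-\xi)\phi(t)}$ by time $t+\phi(t)/g$, which is not later than the next measurement. When it first does so, it is at most $\zeta K$. Individual rates are bounded, so it then stays within a factor $2$ of its value for a time $c$, with probability at least $1/2$, whatever the releases. Therefore
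\[
\E\Big[\int_t^{t+C\ell}\underline n\ \Big|\ {\cal F}_t\Big]\ge ce^{\xi\ell}.
\]
Averaging over $t$ and using \eqref{occ}, we get $\langle\one_{\rm weak}\one_{\rm low}\rangle\le C\ell^2e^{-\xi\ell}\to0$. Thus
\[
DA\ge\langle\phi\,\one_{\rm low}\rangle-3\xi\ell-o(\ell).
\]

It remains to see that $\langle\phi\one_{\rm low}\rangle=\Theta\langle\one_{\rm low}\rangle+o(\ell)$. If $\tau\ge\ln^2K$, then $\phi=\ln K$ outside a vanishing fraction of the time, and the claim follows. Let $\tau<\ln^2K$. A period on which $\one_{\rm low}$ is not constant contains a visit to $\lfloor\zeta K\rfloor$, and such a visit adds at least $cK$ to the expected integral of $\underline n$. By \eqref{occ}, these periods have frequency at most $C\ell\tau/K\to0$, and the claim follows again. Letting $\xi\to0$, we reach our first main result.

\begin{thm}[Cost of permanent control]\label{thm1}
Consider the reduced model with fixed $\iota>0$, $0<\epsilon<1/\cN$ and $0<\chi<1$. As $K\to\infty$ and $\tau\to\infty$,
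\[
a^*(K,\tau)\sim\frac{1-\chi}{D}\cdot\frac1\tau\int_0^\tau\min(gs,\ln K)\,ds .
\]
Without measurements, $a^*(K,\infty)\sim(1-\chi)(\ln K)/D$.
\end{thm}

\begin{rem}
One massive campaign followed by constant small releases is not acceptable. Indeed, for constant $a=o(K)$ the product formula shows that the stationary law of $n/K$ concentrates at $x^*$. Repeating the campaign at long intervals lowers the required mean effort from order $K$ to order $\ln K$.
\end{rem}

\begin{rem}
When $g\tau\le\ln K$, the cost is $(1-\chi)g\tau/(2D)$ to leading order, whatever $K$ and the fixed rate $\iota$. The profile \eqref{saw} is highest just \emph{after} a measurement, even one that found no insect, because an outbreak starting then has the most time to grow unseen. The factor $1-\chi$ comes from leaving a fraction $\chi$ of the time untreated.
\end{rem}

\subsection{Open-loop eradication}

Now let $\iota=0$, $\tau=\infty$ and $n(0)=\lfloor Kx^*\rfloor$. A finite population dies out eventually even if untreated, so we set a deadline $H$ with $K\le H\le\exp(K^{1/5})$. Let $p(Q)$ be the infimum of $\P(n(H)>0)$ over schedules of effort at most $Q$.

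Let $v$ be the infimum of $\int_0^\infty\alpha$ over the admissible $\alpha$ that drive \eqref{ode} from $x^*$ to $0$. The control $A_0x(0)e^{-\nu t}$ drives any $x(0)$ to $0$, so $v<\infty$. Since $x'\ge-\cN\alpha$ on $[0,x^*]$, we also have $v>0$. We fix $q>0$ and take $Q=qK$.

\paragraph{Repeated campaigns.}
Let $\ell$ be a fixed positive multiple of $\sqrt K$. From any $n\le K(x^*+1)$, apply three stages.
\begin{enumerate}
\item Wait for a bounded time, then follow a nearly optimal deterministic control for a bounded time. By (F1), an effort $(v+\xi)K$ brings $n$ below $\xi'K$, for any fixed $\xi'>0$, except with probability $Ce^{-cK}$.
\item Run a campaign $(\xi'K,4\ell/\theta)$ of duration $\nu^{-1}\ln K$. Its effort is below $\xi K$ if $\xi'$ is small.
\item Run a ramp of height $\ell$, whose effort is $\ell^2/(2\lambda D)+o(K)$.
\end{enumerate}
By Propositions \ref{massive} and \ref{protect}, the population survives the three stages with probability at most $C(\ln K)e^{-(1-2\xi)\ell}$.

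Repeat the treatment $m$ times, which takes a time $O(\sqrt K)$. By (F2), $n$ stays below $K(x^*+1)$ except with probability $Ce^{-cK}$. If $q>mv$, the budget allows $\ell^2/K$ to approach $2\lambda D(q/m-v)$ as $\xi\to0$. Hence
\begin{equation}\label{up}
\liminf_{K\to\infty}\frac{-\ln p(qK)}{\sqrt K}\ge\sqrt{2\lambda D\,m(q-mv)} .
\end{equation}

\paragraph{Decomposition of an arbitrary schedule.}
Take any schedule of effort at most $qK$. We may assume that it has no release after $H$.

There is $\xi_1>0$ with the following property. If a solution of \eqref{ode} has $x(s)\ge x^*-3\xi_1$, falls to $\xi_1$ during $[s,t]$, and $\alpha(t)\le\xi_1$, then
\begin{equation}\label{major}
\int_s^t\alpha\ge v-\xi .
\end{equation}
Indeed, we can complete $\alpha|_{[s,t]}$ to a control that drives $x^*$ to $0$. We precede it by a small constant control that brings $x^*$ below $x^*-3\xi_1$. We let it decay freely after $t$. When $x$ reaches $\xi_1$, we add a control that starts at $A_0\xi_1$ and decays at rate $\nu$. The extra effort tends to $0$ with $\xi_1$.

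Choose $\zeta_1\le\xi_1$ such that the ratio of birth to death rates exceeds $1+c$ on $[\xi_1,x^*-\xi_1]$ when $\alpha\le\zeta_1$. Let $T_0$ bound the time that \eqref{ode} then needs to cross this interval. Call \emph{clusters} the connected components of
\[
\bigcup_{t:\,a(t)>\zeta_1K}[t,t+T_0].
\]
By \eqref{adm}, their number and total length are bounded independently of $K$. A cluster is \emph{major} if the integral of $a$ over it is at least $(v-\xi)K$.

Say that the population is \emph{established} if $n\ge K(x^*-2\xi_1)$ at a time not interior to a cluster. This is the case at time $0$. By (F2), an established population stays above $K(x^*-3\xi_1)$ until the next cluster. If that cluster is not major, then \eqref{major}, the choice of $T_0$ and (F1) show that the population is established again at its end. So, with probability tending to $1$, an established population lives until the next major cluster, or until $H$ if there is none.

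\paragraph{Survival between major clusters.}
Let $m$ be the number of major clusters. Let $(s_i,t_i)$ be the gap between the $i$th and the next one, with $t_m=\infty$, and let $Q_i$ be the integral of $a$ over this gap. Put
\[
\ell_i=\sqrt{2\lambda DQ_i}+\xi\sqrt K .
\]
By (F3), with $\eta$ close to $\epsilon\cN$, a living population survives a further time $t=O(\sqrt K)$ with probability at least $e^{-\lambda t-o(\sqrt K)}$, whatever the releases. So surviving a major cluster costs a factor $e^{-o(\sqrt K)}$. If $t_i-s_i\le\ell_i/\lambda+\ln^2K$, surviving the gap costs a factor $e^{-\ell_i-o(\sqrt K)}$.

For a longer gap we use Proposition \ref{escape}, with $\ell=\sqrt K$ and $B=(\sqrt{2\lambda Dq}+1)/D$. The exponential tail of $w$ gives
\[
\int_0^{\ell_i/\lambda}\bar a(s_i+t)\,dt\le Q_i+o(1)<\int_0^{\ell_i/\lambda}\frac{\ell_i-\lambda t}{D}\,dt .
\]
Hence some $t\le\ell_i/\lambda$ satisfies $\lambda t+D\bar a(s_i+t)\le\ell_i$. With probability at least $e^{-\ell_i-2\xi\sqrt K}$, the population survives until $s_i+t$ and then reaches $\zeta K$ within a time $2(\ln K)/g$. By \eqref{adm}, $a\le CK^{7/8}$ for a time $3(\ln K)/g$ after $s_i+t$. By (F1) and (F2), the population is established at the end of this time, with conditional probability tending to $1$.

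Multiplying these bounds and using the Cauchy--Schwarz inequality, we obtain
\[
\frac{-\ln\P(n(H)>0)}{\sqrt K}\le\sqrt{2\lambda D\,m\big(q-m(v-\xi)\big)}+3m\xi+o(1),
\]
where $m\le q/(v-\xi)$. As $\xi\to0$, this matches \eqref{up}.

\begin{thm}[Optimal open-loop eradication]\label{thm2}
Consider the reduced model with $\iota=0$, $0<\epsilon<1/\cN$, $n(0)=\lfloor Kx^*\rfloor$ and $K\le H\le\exp(K^{1/5})$. For every fixed $q>0$,
\[
\lim_{K\to\infty}\frac{-\ln p(qK)}{\sqrt K}=\max_{m\in\mathbb N}\sqrt{2(1-\epsilon\cN)D\;m\,(q-mv)_+}\,.
\]
\end{thm}

\begin{rem}
The best number of campaigns is $m$ when $(2m-1)v<q<(2m+1)v$. Thus a second campaign pays off once the budget exceeds three times the deterministic cost, although the first has almost certainly succeeded. For large $q$, about half of the budget goes to the massive releases and half to the ramps.
\end{rem}

\section{Closed-loop eradication with sparse measurements}

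We return to the two-sex model \eqref{model}, without reintroductions, and call the time unit a day. Let $X(0)=\lfloor Kx_0\rfloor$, where $x_0$ is a fixed vector with positive adult coordinates. Fix a deadline $H\le\exp(K^{1/5})$. Let $p(Q,\tau)$ be the infimum of $\P(X(H)\ne0)$ over the strategies of period $\tau$ whose effort never exceeds $Q$. We assume $CK\le Q\le H$ with $C$ large, and put
\[
\tau^*=\frac{\ln K}{2g},\qquad\Pi=\min(e^{g\tau},\sqrt K).
\]

Let $V$ be the total reproductive value: the expected number of eggs that the present insects will themselves lay, discounted at rate $g$. It is comparable to the number of females and immature insects. By the definition of $g$, a newborn has mean value $1$. Hence
\begin{equation}\label{AV}
\cA V=gV-\rho F(1-u).
\end{equation}

\subsection{Two strategies}

\paragraph{Without measurements.}
A cycle consists of a wait of $\sqrt K$ days, followed by a campaign $(CK,\sqrt K)$ of duration $\sqrt K$. Its effort is $O(K)$. Suppose that it starts from a state $X\neq0$ and ends in a state $X'$.

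Each initial insect outlives the wait with probability at most $e^{-c\sqrt K}$. At any time, the number of living insects born during the cycle is dominated by a Poisson variable of mean $O(K)$. By \eqref{m1} and \eqref{m3}, $\P(X'\ne0)\le|X|e^{-c\sqrt K}$. The same domination then gives
\[
\E|X'|\le|X|e^{-c\sqrt K}+CK\,\P(X'\ne0)+e^{-cK}\le|X|e^{-c'\sqrt K}.
\]
The budget and the deadline allow at least $cQ/K$ cycles. Hence $p(Q,\tau)\le e^{-cQ/\sqrt K}$ for every $\tau$.

\paragraph{With measurements.}
Let $\tau\le\tau^*$ and $\vartheta=c_0e^{-g\tau}$, with $c_0$ small. By \eqref{AY} and \eqref{AV}, for $0\le\pi\le1$ and any releases,
\[
\cA e^{\vartheta Y+\pi V}\le(g\pi+C\pi^2+C\vartheta)\,Ve^{\vartheta Y+\pi V}.
\]
For small $c_0$, the solution of $\pi'=g\pi+C\pi^2+C\vartheta$ with $\pi(0)=0$ satisfies $\pi(s)\le(2C/g)\vartheta e^{gs}$ on $[0,\tau]$. So $\exp(\vartheta Y(t)+\pi(\tau-t)V(t))$ is a supermartingale. Decreasing $c_0$, we get
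\[
\E[e^{\vartheta Y(\tau)}\mid{\cal F}_\sigma]\le e^{\theta Y(\sigma)/2}\qquad\text{on }\{\sigma\le\tau\}.
\]

Whenever a measurement gives $Y=Z\ge1$, run a campaign $(Z,B\tau)$ of duration $\tau$. Its effort $Q(Z)$ lies between $\tau$ and $C(Z+B\tau^2)$. Put $\Psi(Z)=e^{\vartheta Z}-1$. Proposition \ref{massive} gives
\[
\E\Psi(Y(\tau))\le\Psi(e^{-2\nu\tau}Z)+(1+C\tau)e^{-\theta B\tau/2}\le\Psi(e^{-\nu\tau}Z).
\]
The last step holds for a large $B$ independent of $\tau$, because the two values of $\Psi$ differ by at least $c\vartheta e^{-\nu\tau}$. By convexity, and since $\vartheta\tau$ is bounded,
\begin{equation}\label{Psi}
\Psi(e^{-\nu\tau}Z)\le e^{-\nu\tau/2}\,e^{-\vartheta(1-e^{-\nu/2})Z}\,\Psi(Z)\le e^{-c\vartheta Q(Z)}\Psi(Z).
\end{equation}

Let $S_j$ be the effort committed before the $j$th measurement. Then $e^{c\vartheta S_j}\Psi(Y(j\tau))$ is a supermartingale. We give up when the next campaign would exceed the budget. At that moment, \eqref{Psi} shows that the supermartingale is at least $e^{c\vartheta Q}\vartheta e^{-\nu\tau}$. If we never give up, the population is extinct by day $Q\le H$. Since $\vartheta K\ge c_0\sqrt K$,
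\[
p(Q,\tau)\le\vartheta^{-1}e^{\nu\tau}e^{\vartheta(CK-cQ)}\le\exp(-c'Qe^{-g\tau}).
\]

\subsection{A lower bound for every strategy}\label{lower}

Fix a strategy. Write $V_j,M_j$ for the values on day $j$, and $a_j=\int_j^{j+1}a$. For each day we prescribe an event that keeps the population alive and has conditional probability at least $e^{-\kappa_j}$, where the \emph{price} $\kappa_j$ is known on day $j$. The product of the indicators of these events and of the factors $e^{\kappa_j}$ has mean at least $1$. So if $\sum\kappa_j\le P$ whenever all the events occur, the population survives with probability at least $e^{-P}$.

Let $\|X\|$ be the sum of the expected remaining lifetimes of the present insects, which is comparable to $|X|$. Choose $\omega\in(e^{-\mu_M},1)$ such that, without births, one day multiplies the mean of $\|X\|$ by at most $\omega$. A state is \emph{regular} if
\[
V>0,\qquad M\ge c_2V,\qquad\|X\|\le C_0K.
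\]
We choose $C_0$ large and then $c_2$ small. In particular $X(0)$ is regular. We give each egg an independent uniform mark, the egg being viable if its mark is below $u$. From a regular state, we use two kinds of days.

\paragraph{Ordinary days.}
Suppose that $V_j\ge n_*$, a large constant. By Bernstein's inequality for martingales, and by the Chernoff and Hoeffding bounds, all of the following hold with probability at least $1-Ce^{-c\sqrt{V_j}}$.
\begin{itemize}
\item Events involving a female or an immature insect have total rate $O(V)$. There are at most $CV_j$ of them, and the martingale part of $e^{-g(t-j)}V$ stays below $V_j^{3/4}$ in absolute value. Since $|\cA V|\le CV$, we have $c_3V_j\le V\le CV_j$ all day, for some $c_3\in(0,1)$.
\item Between $cM_j$ and $\omega M_j$ of the initial males survive the day. Hence
\[
F(1-u)\le\frac{Fa}{M}+\frac{F(M+F)}K\le Ca+\frac{CV_j(V_j+M_j)}K .
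\]
\item We have $\|X(j+1)\|\le\omega\|X(j)\|+CK\le C_0K$, because the birth rate is at most $\rho K$.
\item All day $u\ge u_0$, where $u_0>0$ depends on $\epsilon$ and $C_0$ but not on $c_2$. Using only marks below $u_0$, each female or immature insect independently yields a male alive on day $j+1$ with probability at least $c$. So $M_{j+1}\ge cV_j\ge c_2V_{j+1}$.
\end{itemize}
At a price $Ce^{-c\sqrt{V_j}}$, the new state is therefore regular and, by \eqref{AV},
\begin{gather}
V_{j+1}\ge c_3V_j,\qquad M_{j+1}\le\omega M_j+CV_{j+1},\label{o1}\\
V_{j+1}\ge e^g(1-\delta_j)V_j-Ca_j,\qquad\delta_j=C\Big(V_j^{-1/4}+\frac{V_j+M_j}K\Big).\label{o2}
\end{gather}

\paragraph{Bursts.}
Let $V_j<z$ and $n_*\le z\le\zeta K$, where $\zeta$ now denotes a new small constant. At a price $Cz$ we can reach a regular state that satisfies $z\le V_{j+1}\le2z$ and \eqref{o1}, as follows.

Select one female or immature insect. Require that it be an adult female at midday and have laid no egg by then. Require that the $O(z)$ other females and immature insects die during the day without laying. Require that at most $\omega M_j$ initial males survive, which has probability at least $c$ by Markov's inequality.

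Choose $m$ such that $2^m$ females have a value in $[z,2z]$. Divide the afternoon into $m$ rounds, of lengths $t_i$ proportional to $(m-i+1)^{-2}$. In each round, require that every female present at its start survive and lay exactly two eggs, with marks below $u_0$. One egg must give an adult daughter and the other an adult son, both alive at the end of the round, the daughter having laid nothing. This has probability at least $(ct_i)^{2d+2}$ per female. Require also that all sons survive the day. The total price is at most
\[
Cz+C\sum_{i\le m}2^i\big(1+\ln(m-i+1)\big)\le C'z .
\]
The final state has $2^m$ females and $2^m-1$ new males, and $\|X\|\le\omega C_0K+Cz\le C_0K$. It has the stated properties.

\paragraph{Decreases must be paid for.}
Consider any sequence of such days. By \eqref{o1}, for every $L$ we have $M_j\le C\omega^LK+C_LV_j$ if $j\ge L$, and $V_j\ge c\,c_3^LK$ if $j<L$. Taking $L$ large, then $\zeta$ small and $n_*$ large, we make $\delta_j$ as small as we like whenever $n_*\le V_j\le\zeta K$. On such an ordinary day,
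\begin{equation}\label{o3}
V_{j+1}\ge e^{g/2}V_j-Ca_j .
\end{equation}
It follows that $U_j=\min(V_j,c_3\zeta K)$ satisfies $U_{j+1}\ge U_j-Ca_j$ on every day. Since $Q\ge K$,
\begin{equation}\label{var}
\sum_j|U_{j+1}-U_j|\le CQ .
\end{equation}

Days with $V_j>\sqrt K$ that are ordinary will be called \emph{free}. Their total price is $o(1)$, because $H\le\exp(K^{1/5})$. The \emph{default rule} prescribes a burst to $n_*$ if $V_j<n_*$, and an ordinary day otherwise. Its daily price is bounded.

Under this rule, every burst is followed by an ordinary day that is not free, and on such a day $U_{j+1}-U_j\ge1-Ca_j$. By \eqref{var}, at most $CQ$ days are not free. Hence $-\ln p(Q,\tau)\le CQ$, which settles the case of bounded $\tau$.

\paragraph{Outbreaks.}
We may now assume that $s=\min(\tau,\lfloor\tau^*\rfloor)$ is large. Note that $e^{gs}$ has order $\Pi$. Day $j$ is \emph{early} if $[j,j+s)$ lies within one measurement period, and \emph{late} otherwise. On an early day we know the number
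\[
z_j=B\Big(s+\sum_{k=0}^{s-1}e^{-gk}a_{j+k}\Big),
\]
where $B$ is a large constant. The day is \emph{guarded} if $z_j>K/\Pi$.

We start an \emph{outbreak} on any early unguarded day with $V_j\le c_3\zeta K/2$, unless one is in progress. Its first day is a burst to $z_j$ if $V_j<z_j$, and is ordinary otherwise. It continues with ordinary days until day $j+s$, or until $V>\zeta K$. Outside outbreaks we follow the default rule. We go on until the deadline, and complete any outbreak then in progress.

We claim that during an outbreak, with $c_4$ independent of $B$,
\begin{equation}\label{grow}
V_{j+k}\ge c_4e^{gk}\max(V_j,z_j)\qquad(k\ge1).
\end{equation}
For $k=1$, we have $V_{j+1}\ge c_3\max(V_j,z_j)$. Suppose that \eqref{grow} holds up to $k$ and that the outbreak continues. For $1\le i\le k$,
\[
a_{j+i}\le e^{gi}z_j/B\le V_{j+i}/(c_4B).
\]
If $B$ is large, \eqref{o3} shows that $V$ grows by a factor at least $e^{g/4}$ on each of these days. With \eqref{o1}, this bounds $\sum_{i=1}^k\delta_{j+i}$ independently of $k$ and $B$. Iterating \eqref{o2} then gives
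\[
e^{-g(k+1)}V_{j+k+1}\ge cV_{j+1}-Cz_j/B .
\]
Taking $c_4$ small and then $B$ large closes the induction.

An outbreak has price at most $Cz_j$. By \eqref{grow}, and since $\Pi z_j\le K$, it raises $U$ by at least $c\Pi z_j$. By \eqref{var}, the outbreaks have total price at most $CQ/\Pi$, and there are at most $CQ/(s\Pi)$ of them.

\paragraph{The remaining days.}
We must count the default days that are not free. The early ones are guarded. Since $Bs\le K/(2\Pi)$, summing the definition of $z_j$ shows that there are at most $CQ\Pi/K\le CQ/\Pi$ guarded days.

Each period has fewer than $s$ late days. If a period contains a late default day that is not free, one of three cases occurs.
\begin{itemize}
\item The period contains an outbreak.
\item It has an early day with $V>c_3\zeta K/2$, so that $U$ falls by at least $cK\ge s\Pi$ within the period.
\item All of its $\tau-s+1$ early days are guarded.
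\end{itemize}
The first two cases occur at most $CQ/(s\Pi)$ times. The number of late days to be counted is thus at most
\[
\frac{CQ}{\Pi}\Big(1+\frac{s\,\Pi^2}{K(\tau-s+1)}\Big).
\]
Fix $\eta\in(0,1)$. If $\tau\le(1-\eta)\tau^*$, then $\Pi^2\le K^{1-\eta}$. If $\tau\ge(1+\eta)\tau^*$, then $\tau-s\ge\eta s$. In both cases the bracket is bounded, so the total price is at most $CQ/\Pi$. Together with the two strategies above, this proves our last main result.

\begin{thm}[The value of measurements]\label{thm3}
Consider model \eqref{model} with any $d\ge0$, with $0<\epsilon<1/\cN$ and $X(0)=\lfloor Kx_0\rfloor$, and fix $\eta\in(0,1)$. There is $C$ such that, for large $K$, for $CK\le Q\le H\le\exp(K^{1/5})$, and for $\tau\in\{1,2,\dots,\infty\}$ with $|\tau/\tau^*-1|\ge\eta$,
\[
\frac1C\,\frac{Q}{\min(e^{g\tau},\sqrt K)}\le-\ln p(Q,\tau)\le C\,\frac{Q}{\min(e^{g\tau},\sqrt K)} .
\]
The first inequality holds for every $\tau$.
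\end{thm}

\begin{rem}
An untreated population needs a time of about $(\ln K)/g=2\tau^*$ to recover from a few individuals. Measurements made distinctly less often than twice per recovery time thus improve the exponent by at most a constant factor.
\end{rem}

\begin{rem}
If $Q\le cK$ with $c$ small, then $U$ stays of order $K$. All days are then free, and $p\to1$. If $\epsilon\cN>1$, define $g>0$ and $V$ with the laying rate $\epsilon\rho$ in place of $\rho$. Then $\cA V\ge gV-CF(M+F)/K$, so \eqref{o2} holds without the term $a_j$, and $U$ never decreases. Hence $p\to1$ for every budget and every $\tau$: the threshold of \cite{AD} persists in finite populations.
\end{rem}

\section{Numerical illustration}

We evaluate the constants of Theorems \ref{thm1} and \ref{thm2} with the parameters of \cite{AD}, taking for $\kappa$ the sex ratio at the wild equilibrium.
\begin{itemize}
\item \textit{Aedes albopictus}: $\cN=49.95$, $\gamma=0.91$, $\kappa\approx0.87$, and $K\approx1770$ for one hectare.
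\item \textit{Bactrocera dorsalis}: $\cN=232.06$, $\gamma=0.6$, $\kappa\approx1.08$, and $K\approx1020$ for one hectare.
\end{itemize}
Table \ref{tab} gives the standing number $M_S=\kappa(\ln K)/(\gamma D)$ of sterile males used for protection without measurements. It also gives three costs, relative to their limits as $\epsilon\to0$. The first is the sufficient periodic release of \cite{AD}, proportional to $(1-\epsilon)/\lambda$. The second is the long term effort, proportional to $1/D$. The third is the effort of a ramp of given height, proportional to $1/(\lambda D)$.

These figures are leading-order terms, not simulations. They are only indicative, since $\ln K$ is about $7$ and the two sexes have slightly different mortalities.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|r|c|c|c|}\hline
Species&$\epsilon$&$D$&$M_S$&Periodic \cite{AD}&Long term&Ramp\\ \hline
\textit{Ae. albopictus}&$\to0$&$0.0202$&$350$&$1$&$1$&$1$\\
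&$0.005$&$0.00820$&$870$&$1.3$&$2.5$&$3.3$\\
&$0.010$&$0.00313$&$2{,}300$&$2.0$&$6.5$&$13$\\
&$0.015$&$0.00070$&$10{,}100$&$3.9$&$29$&$115$\\ \hline
\textit{B. dorsalis}&$\to0$&$0.00432$&$2{,}900$&$1$&$1$&$1$\\
&$0.002$&$0.00078$&$16{,}100$&$1.9$&$5.6$&$10$\\ \hline
\end{tabular}
\caption{Effect of residual fertility on the leading-order costs.}\label{tab}
\end{table}

For \textit{Aedes albopictus}, a residual fertility of $1.5\%$ multiplies the periodic release of \cite{AD} by about $4$. It multiplies the cost of permanent control by about $29$, and the cost of a ramp by about $115$. Near the threshold, $D\sim\lambda^2/(2(\cN-1))$, so the last two costs grow like $(1-\epsilon\cN)^{-2}$ and $(1-\epsilon\cN)^{-3}$.

\section{Conclusion}

Counting individuals gives definite answers to questions that the deterministic model leaves open. In the reduced model, Theorem \ref{thm1} says how small the long term releases can be and what measurements save. Theorem \ref{thm2} says how to divide a fixed budget between massive and small releases. In the two-sex model, Theorem \ref{thm3} locates the measurement period beyond which feedback no longer changes the order of the exponent.

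Theorem \ref{thm1} also bears on the choice of the irradiation dose, raised in \cite{AD}. To leading order, the long term release rate is proportional to $\mu_S/(\gamma D)$. For this purpose, the best dose below the threshold is therefore the one that maximizes $\gamma D/\mu_S$.

The sharp constants are proved only for a fixed sex ratio, and finding them for two sexes is open. We have not treated $\epsilon=0$, the critical case $\epsilon\cN=1$, or the exact order for $\tau$ close to $\tau^*$. The habitat is well mixed, measurements are exact, and the only noise is demographic. Random weather and imperfect trapping may change the orders found here, and would be the natural next features to include.

\end{document}
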